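\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ps}{\geq_{\mathcal{PS}}}
\newcommand{\pss}{>_{\mathcal{PS}}}
\newcommand{\xps}{\times_{\mathcal{PS}}}
\newcommand{\nps}{\ngeq_{\mathcal{PS}}}
\newcommand{\ceil}[1]{\lceil#1\rceil}
\newcommand{\floor}[1]{\lfloor#1\rfloor}

\title{Comparing the Manipulability of Arbitrary Scoring Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One voting rule is more manipulable than another, in the sense of Pathak and S\"onmez, if it can be manipulated at every profile where the other can. Teplova and Ianovski showed that with three or more voters no two $k$-approval rules, and no two truncated Borda rules, are comparable in this sense. We treat arbitrary scoring rules on $m\geq3$ candidates, with lexicographic tie-breaking. If $d$ is the least number of voters at which two scoring rules can elect different winners, then the rules are incomparable for every number of voters $n\geq d+2m+8$. If both scoring vectors are convex, $n\geq d+14$ suffices. The term $d$ is necessary for every pair, and a term linear in $m$ is necessary for some. With many candidates incomparability breaks down: for every $n\geq2$, every finite partial order is the manipulability order of some set of scoring rules, once $m$ is large enough. Finally, for all $n\geq2$, every $k$-approval rule is incomparable with every truncated Borda rule, provided neither is plurality.
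\end{abstract}

\section{Introduction}

A society that chooses among three or more candidates must accept either a dictator or the possibility of strategic voting \citep{Gibbard1973,Satterthwaite1975}. It can still hope to pick a rule that invites less strategy than the alternatives, and for that it needs a way of comparing rules.

The usual way is to attach a number to each rule. One can count the manipulable profiles \citep{Kelly1993,Peters2012}, or ask how many sincere votes it takes to match the effect of one insincere vote \citep{Berker2026}. A rule with a better number may nevertheless be the worse one at the profiles that a given society faces. The criterion of \citet{Pathak2013}, developed for school choice, is free of this defect: it ranks two mechanisms only when the manipulable profiles of one are contained in those of the other. \citet{Arribillaga2016} compared median voter schemes by a related criterion, which uses sets of individual preferences in place of sets of profiles.

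The work closest to ours is that of \citet{Teplova2022}, who applied the criterion of Pathak and S\"onmez within the $k$-approval family and within the truncated Borda family. They found a hierarchy of truncated Borda rules for two voters, and incomparability in all other cases. Their profiles are tailored to these scoring vectors, and they do not compare one family with the other. More recently, \citet{Doi2026} compared all scoring rules by inclusion of the profiles at which a Condorcet loser is elected, and showed that no rule other than Borda dominates another. That result concerns a different defect, and it pools electorates of all sizes.

This leaves open whether incomparability is a feature of two particular families or of scoring rules in general. Some condition is needed, since two nearby scoring vectors may elect the same winners in every small electorate. We show that, up to an additive term in the number of voters, this is the only obstacle.

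\subsection{Our contribution}

Take two scoring rules on $m\geq3$ candidates with the same lexicographic tie-breaking, and let $d$ be the least number of voters at which they disagree. Below $d$ the rules coincide. We prove that from $d+2m+8$ voters onwards they are incomparable, and from $d+14$ onwards if both vectors are convex (Theorem~\ref{thm:main}). As a consequence, each $k$-approval and $k$-Borda rule is incomparable with \emph{every} other scoring rule when $n\geq4m+8$, and each $k$-Borda rule with every other convex rule when $n\geq20$ (Corollary~\ref{cor:explicit}).

The term $2m+8$ is optimal up to a constant factor (Theorem~\ref{thm:linear}). Moreover, hierarchies are not confined to two voters. For every $n\geq2$, every partial order on $\ell$ elements occurs among scoring rules as soon as $m>n(n-1)(\ell+1)$ (Theorem~\ref{thm:universal}).

Theorem~\ref{thm:main} does not reach the smallest electorates, so we compare $k$-approval with truncated Borda directly, for all $n\geq2$ (Theorem~\ref{thm:cross}). Together with the results of Teplova and Ianovski, this determines the order on the union of their two families.

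\section{Preliminaries}

There are $m\geq3$ candidates. A profile $P$ lists a linear order of the candidates for each of $n$ voters. We write $P_{-v}$ for the profile without voter $v$, and $P+E$ for the profile made up of the voters of both $P$ and $E$. Ballots are written from best to worst, and dots stand for the unnamed candidates in any order.

Ties are broken by a fixed order of the candidates. Capital letters follow this order, so $A$ has the highest priority, then $B$, and so on. Lower case letters carry no information about priority.

\begin{definition}
A \emph{scoring vector} is a real vector $s$ with $s_1\geq\dots\geq s_m$ and $s_1>s_m$. The rule $f_s$ gives a candidate $s_p$ points for each ballot that ranks it $p$th, and elects the candidate of highest priority among those with the most points. The differences $s_p-s_{p+1}$ are the \emph{gaps} of $s$. The vector is \emph{convex} if its gaps are non-increasing in $p$, and \emph{normalised} if $s_1=1$ and $s_m=0$.

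For $1\leq k\leq m-1$, the $k$-approval rule $\alpha_k$ has $s_p=1$ for $p\leq k$ and $s_p=0$ otherwise. The truncated Borda rule $\beta_k$, or $k$-Borda, has $s_p=\max(0,k-p+1)$.
\end{definition}

Any vector can be normalised without changing the rule. Every $k$-Borda vector is convex, including plurality ($\alpha_1=\beta_1$) and Borda ($\beta_{m-1}$).

The \emph{margin} $\Delta_s(x,y,P)$ is the score of $x$ minus the score of $y$ at $P$. We say that $x$ \emph{beats} $y$ if this margin is positive, or if it is zero and $x$ has priority. The winner is the candidate who beats all others. We will often use the fact that if $x$ beats $y$ at one profile, then $x$ beats $y$ at every profile, of any size, where the margin is at least as large.

\begin{definition}[\citealp{Pathak2013}]
Fix $n$ and $m$. A rule $f$ is \emph{manipulable at} $P$ if some voter $v$ has a ballot $P_v'$ such that he strictly prefers $f(P_v',P_{-v})$ to $f(P)$. We write $f\ps g$ if $f$ is manipulable at every $n$-voter profile at which $g$ is. We write $f\pss g$ if in addition $g\nps f$. The rules are \emph{incomparable}, $f\xps g$, if $f\nps g$ and $g\nps f$.
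\end{definition}

In this notation, \citet{Teplova2022} proved the following for $1\leq i<j\leq m-1$. For $n\geq2$, $\alpha_i\xps\alpha_j$. For $n\geq3$, $\beta_i\xps\beta_j$. For $n=2$, $\beta_j\pss\beta_i$ if $j\leq m-2$, and $\beta_i\xps\beta_j$ if $j=m-1$. We rely on these results only in Corollary~\ref{cor:union}.

\begin{definition}
The \emph{disagreement number} $d(s,t)$ is the least number of voters in a non-empty profile $P$ with $f_s(P)\neq f_t(P)$.
\end{definition}

It is classical that distinct normalised vectors disagree somewhere. Lemma~\ref{lem:d} gives a quantitative version.

\section{The family of all scoring rules}

Throughout this section $s$ and $t$ are distinct normalised vectors, and $d=d(s,t)$. One ballot thus contributes between $-1$ and $1$ to any margin. To reach Theorem~\ref{thm:main} we take a profile where the rules disagree, and add voters so that the winner under $f_t$ is out of reach of manipulation while the winner under $f_s$ is not.

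We first dispose of a degenerate case.

\begin{lemma}\label{lem:plateau}
For all $n,m$: if $s_p=1>t_p$ for some $p$, then $f_t\nps f_s$.
\end{lemma}
\begin{proof}
Necessarily $1<p<m$. Let every voter rank $B$ first and $A$ in position $p$.

Under $f_t$, $B$ has the maximum score $n$ and $A$ has less. So $B$ wins, and nobody can do better.

Under $f_s$, $A$ also has $n$ points and wins. A voter who moves $A$ to the last position elects $B$.
\end{proof}

The next lemma says how large a lead rules out manipulation.

\begin{lemma}\label{lem:safe}
Let $\gamma$ be the smallest gap of $t$. If $f_t(P)=b$ and $\Delta_t(b,x,E)\geq1-\gamma$ for all $x\neq b$, then $f_t$ is not manipulable at $P+E$.
\end{lemma}
\begin{proof}
Since $\gamma\leq1$, $b$ wins at $P+E$. A voter who prefers $x$ to $b$ contributes at most $-\gamma$ to the margin of $b$ over $x$, and no ballot contributes less than $-1$. He can therefore lower this margin by at most $1-\gamma$. It remains at least $\Delta_t(b,x,P)$, so $b$ still beats $x$.
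\end{proof}

We also need to keep all but two candidates, $a$ and $b$, out of the race. A \emph{pair} consists of a ballot $ab\dots$ and a ballot $ba\dots$. A \emph{triple} consists of ballots $abc\dots$, $bca\dots$ and $cab\dots$, for some third candidate $c$. Under any scoring vector, a pair or a triple gives $a$ and $b$ the same score, and gives no candidate more.

\begin{definition}
A \emph{buffer} for $s$ and $t$ is a profile made up of pairs in which, under both vectors, $a$ and $b$ have a margin of at least $2$ over every other candidate.
\end{definition}

By renaming candidates, a buffer can be used for any choice of $a$ and $b$.

\begin{lemma}\label{lem:buffer}
There is a buffer with $h$ voters, where:
\begin{enumerate}
\item $h\leq2m-2$ for any $s,t$;
\item $h=8$ if both vectors give at most $1/2$ to position $\floor{m/2}+2$;
\item $h=4$ if both vectors are convex.
\end{enumerate}
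\end{lemma}
\begin{proof}
The profiles below do not depend on the vector, so it is enough to compute with $s$. A pair gives $a$ and $b$ a score of $1+s_2$ each.

A candidate ranked last on one ballot of a pair gets at most $s_2$ from that pair. With $\ceil{(m-2)/2}$ pairs we can rank each of the other $m-2$ candidates last at least once, which gives a margin of at least $1$. Two copies of this profile form a buffer with at most $2m-2$ voters.

For the other two claims, let the two ballots of a pair list the other candidates in opposite orders. Each of them then occupies positions $p$ and $m+3-p$ for some $3\leq p\leq m$, and one of these numbers is at least $\floor{m/2}+2$. In the second case such a candidate gets at most $s_2+1/2$, so four pairs suffice. In the third case $s_p+s_{m+3-p}\leq s_3+s_m\leq s_2$, so two pairs suffice.
\end{proof}

Next we find a disagreement that hinges on a single swap. Raising a candidate until the outcome changes is the pivotal voter device, familiar from proofs of the Gibbard--Satterthwaite theorem \citep{Barbera1983,Reny2001}.

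\begin{lemma}\label{lem:pivot}
Suppose that $s_p=1$ implies $t_p=1$ for every $p$. Then there are candidates $a\neq b$ and $d$-voter profiles $P,P'$ such that $P'$ arises from $P$ by moving $b$ up one position on one ballot, and
\[f_s(P)=a,\qquad f_s(P')=f_t(P)=f_t(P')=b.\]
\end{lemma}
\begin{proof}
Take a $d$-voter profile where the rules disagree, and let $b$ be the winner under $f_t$. Move $b$ up, one position on one ballot at a time, until it is first on all ballots. No margin of $b$ ever decreases, so $f_t$ elects $b$ throughout.

Suppose that $f_s$ elects some $x\neq b$ at the last profile. Then $x$ has the maximum score $d$ under $s$, and has priority over $b$. By hypothesis $x$ also has score $d$ under $t$, so it beats $b$ under $t$, a contradiction. Hence $f_s$ elects $b$ at the last profile but not at the first. Let $P,P'$ be two consecutive profiles at which its winner changes to $b$.
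\end{proof}

\begin{proposition}\label{prop:main}
If $s$ and $t$ have a buffer with $h$ voters, then for all $n\geq d+h+10$: $f_t\nps f_s$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:plateau} we may assume the hypothesis of Lemma~\ref{lem:pivot}. Take $a,b,P,P'$ from that lemma. Call the voter whose ballot changes the \emph{pivot}. Say that he moves $b$ from position $i+1$ to position $i$, and put $\delta=s_i-s_{i+1}$. Let $\gamma=t_j-t_{j+1}$ be the smallest gap of $t$, and let $c$ be a third candidate.

Let $E$ be the following profile of $n-d$ voters:
\[
\begin{array}{|c|l|}
\hline
1\text{ voter of type 1} & b\dots a\\
\hline
1\text{ voter of type 2} & a\text{ in position }j,\ b\text{ in position }j+1\\
\hline
h\text{ voters of type 3} & \text{a buffer}\\
\hline
6\text{ voters of type 4} & \text{if }i=1\text{: the six orders of }a,b,c\text{ on top}\\
 & \text{if }i\geq2\text{: three pairs}\\
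\hline
n-d-h-8\text{ voters of type 5} & \text{pairs, and at most one triple}\\
\hline
\end{array}
\]
The last row can be filled because $n-d-h-8\geq2$.

Let $w$ be either $s$ or $t$, and from now on let $x$ range over the candidates other than $a$ and $b$. Each of the last three rows gives $a$ and $b$ equal scores, so
\begin{equation}\label{eq:ab}
\Delta_w(b,a,E)=1-(w_j-w_{j+1})\geq0.
\end{equation}
The five rows contribute at least $0,-1,2,0,0$ to the margin of $b$ over $x$, and at least $-1,-1,2,0,0$ to the margin of $a$ over $x$. Thus, whatever ballot the voter of type 2 casts,
\begin{equation}\label{eq:x}
\Delta_w(b,x,E)\geq1,\qquad \Delta_w(a,x,E)\geq0.
\end{equation}
Put $Q=P+E$ and $Q'=P'+E$.

Under $f_t$, neither $Q$ nor $Q'$ is manipulable, by \eqref{eq:ab}, \eqref{eq:x} and Lemma~\ref{lem:safe}.

Under $f_s$, the same inequalities show that $b$ wins at $Q'$, and that $a$ beats every $x$ at $Q$. So the winner at $Q$ is $a$ or $b$. We show that $f_s$ is manipulable at one of the two profiles.

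Case one: $b$ wins at $Q$.

The voter of type 2 prefers $a$ to $b$. If he votes $a\dots b$, then $a$ and $b$ get equal scores from $E$, and \eqref{eq:x} continues to hold. Every margin of $a$ is now at least what it was at $P$, so $a$ wins.

Case two: $a$ wins at $Q$, and the candidate that $b$ overtakes on the pivot's ballot is not $a$.

The pivot's two ballots order $a$ and $b$ in the same way. If they rank $b$ higher, he manipulates at $Q$ by casting his ballot from $Q'$. If they rank $a$ higher, he manipulates at $Q'$ by casting his ballot from $Q$.

Case three: $a$ wins at $Q$, and the candidate that $b$ overtakes is $a$.

The swap transfers $\delta$ points from $a$ to $b$ and changes no other score. Hence for some $\mu$,
\[\Delta_s(a,b,Q)=\mu+\delta,\qquad \Delta_s(a,b,Q')=\mu-\delta.\]

Suppose first that $a$ would beat $b$ with a margin of $\mu$. We find a voter of type 4 who manipulates at $Q'$.
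\begin{itemize}
\item If $i=1$, the voter $cab\dots$ swaps his first two candidates. This transfers $\delta$ points from $c$ to $a$. Now $a$ beats $b$, and $b$ still beats every $x$.
\item If $i\geq2$, a voter $ab\dots$ moves $b$ to the last position. The margin of $a$ over $b$ rises by $s_2\geq\delta$, so $a$ beats $b$. The other five voters of type 4 rank $b$ above $x$, so the fourth row contributes at least $-1$ to the margin of $b$ over $x$, and $E$ as a whole at least $0$. As $b$ wins at $P'$, it still beats every $x$.
\end{itemize}
In both cases $a$ wins, and the manipulator prefers $a$ to $b$.

Suppose instead that a margin of $\mu$ is not enough for $a$ to beat $b$. We find a voter of type 4 who manipulates at $Q$.
\begin{itemize}
\item If $i=1$, the voter $cba\dots$ swaps his first two candidates. This transfers $\delta$ points from $c$ to $b$. Now $b$ beats $a$, and $a$ still beats every $x$.
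\item If $i\geq2$, a voter $ba\dots$ moves $a$ to the last position. The margin of $a$ over $b$ falls by $s_2\geq\delta$, so $b$ beats $a$. All voters of type 4 still rank $b$ above $x$, so $E$ still contributes at least $1$ to the margin of $b$ over $x$. That margin is therefore at least
\[\Delta_s(b,x,P)+1=\Delta_s(b,x,P')-\delta+1\geq\Delta_s(b,x,P'),\]
so $b$ beats every $x$.
\end{itemize}
In both cases $b$ wins, and the manipulator prefers $b$ to $a$.
\end{proof}

\begin{theorem}\label{thm:main}
For all $m\geq3$ and all distinct normalised scoring vectors $s,t$: the rules $f_s$ and $f_t$ coincide for $n<d(s,t)$, and
\[f_s\xps f_t\quad\text{for all }n\geq d(s,t)+2m+8.\]
The term $2m+8$ can be replaced by $18$ if both vectors give at most $1/2$ to position $\floor{m/2}+2$, and by $14$ if both are convex.
\end{theorem}
\begin{proof}
The first claim is the definition of $d(s,t)$. For the rest, apply Proposition~\ref{prop:main} to $(s,t)$ and to $(t,s)$, with the buffers of Lemma~\ref{lem:buffer}.
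\end{proof}

To obtain thresholds that can be read off the vectors, we bound $d$.

\begin{lemma}\label{lem:d}
Suppose $s$ and $t$ have a buffer with $h$ voters. Put $\varepsilon=\max_p|s_p-t_p|$ and $q=\floor{1/\varepsilon}+1$. Then $d\leq q+h\ceil{q/2}$. If all non-zero gaps of $s$ are equal, then also $d\leq h+2$.
\end{lemma}
\begin{proof}
Suppose that, at some profile with $k$ voters, $A$ beats $B$ under one vector and $B$ beats $A$ under the other. Add $\ceil{k/2}$ buffers with $\{a,b\}=\{A,B\}$. The margin between $A$ and $B$ is unchanged, and both now have a non-negative margin over every other candidate. So one rule elects $A$ and the other $B$, and $d\leq k+h\ceil{k/2}$.

For the first bound, assume by symmetry that $s_p-t_p=\varepsilon$, so that $1<p<m$. Since $q\varepsilon>1$, there is an integer $z$ with $qt_p<z<qs_p$. Take $q$ voters who rank $A$ in position $p$, of whom $z$ rank $B$ first and the rest rank $B$ last. Then $A$ beats $B$ under $s$ but not under $t$.

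For the second bound, suppose first that the $p$th gap is zero in exactly one of the vectors. Take one voter with $B$ in position $p$ and $A$ in position $p+1$. Then $A$ beats $B$ only under the vector with the zero gap. If there is no such $p$, the vectors have their non-zero gaps in the same places. Since $s\neq t$, there are $p,p'$ such that the $p$th and $p'$th gaps are equal in $s$, while in $t$ the $p$th is larger. Take one voter with $B,A$ in positions $p,p+1$, and one with $A,B$ in positions $p',p'+1$. Then $A$ beats $B$ under $s$ but not under $t$.
\end{proof}

\begin{corollary}\label{cor:explicit}
For all $m\geq3$ and distinct normalised $s,t$, with $\varepsilon=\max_p|s_p-t_p|$: $f_s\xps f_t$ in each of the following cases.
\begin{enumerate}
\item $n\geq m/\varepsilon+4m+8$.
\item $n\geq4m+8$, and all non-zero gaps of $s$ are equal, as they are for $k$-approval and $k$-Borda.
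\item $n\geq20$, $s$ is a normalised $k$-Borda vector, and $t$ is convex.
\end{enumerate}
\end{corollary}
\begin{proof}
Lemmas~\ref{lem:buffer} and~\ref{lem:d} give $d\leq q+(m-1)(q+1)\leq m/\varepsilon+2m$ in the first case, $d\leq2m$ in the second, and $d\leq6$ in the third. Apply Theorem~\ref{thm:main}.
\end{proof}

\section{The veto-bonus family}

We now construct rules that disagree and yet are comparable. They show that the dependence on $m$ in Theorem~\ref{thm:main} has the right order (Theorem~\ref{thm:linear}), and that with enough candidates any finite pattern of comparisons can occur (Theorem~\ref{thm:universal}).

Fix $n\geq2$, integers $r\geq k\geq1$, and $m>nr$. Given \emph{bonuses} $u_1\geq\dots\geq u_k\geq0$ with $u_1>0$, and a number $L>nu_1$, the \emph{veto-bonus rule} is the scoring rule with vector
\[(L+u_1,\dots,L+u_k,\ L,\dots,L,\ \underbrace{0,\dots,0}_{r}).\]
Note that $m\geq2r+1\geq r+k+1$. We say that a voter \emph{vetoes} the last $r$ candidates on his ballot. Since $m>nr$, some candidate is vetoed by nobody. Such a candidate has at least $nL$ points, while a vetoed candidate has at most $(n-1)(L+u_1)<nL$. The winner is therefore the unvetoed candidate with the largest total bonus, subject to tie-breaking. These rules are similar in spirit to the two-voter Pareto-and-veto rules of \citet{Laslier2021}.

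Following \citet{Barbera1990}, the \emph{options} of voter $v$ at $P$ are the candidates he can elect by some ballot, given $P_{-v}$. A rule is manipulable at $P$ exactly when some voter prefers one of his options to the winner. Let $U_v$ be the set of candidates vetoed by nobody in $P_{-v}$. For $x\in U_v$, give $x$ its bonus from $P_{-v}$ plus one extra first place, and give every other candidate its bonus from $P_{-v}$. The members of $U_v$ that then beat $x$, by bonus or by tie-breaking, are the \emph{rivals} of $x$.

\begin{lemma}\label{lem:options}
Under a veto-bonus rule, $x$ is an option of $v$ if and only if $x\in U_v$ and $x$ has at most $r$ rivals.
\end{lemma}
\begin{proof}
A candidate outside $U_v$ cannot win. To elect $x\in U_v$, the voter must veto all its rivals, so there can be at most $r$ of them.

Conversely, at least $r\geq k$ candidates lie outside $U_v$. The voter ranks $x$ first, fills positions $2,\dots,k$ with candidates outside $U_v$, and puts the rivals among the last $r$ positions. Then $x$ beats every other unvetoed candidate.
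\end{proof}

\begin{theorem}\label{thm:linear}
For all $m\geq13$, with $q=\floor{(m-1)/6}$: there are scoring vectors $s,t$ with $d(s,t)\leq q+1$ such that, for $n=2q$, the rules $f_s$ and $f_t$ are manipulable at exactly the same profiles. In particular, the term $2m+8$ in Theorem~\ref{thm:main} cannot be replaced by an integer smaller than $\floor{(m-1)/6}$.
\end{theorem}
\begin{proof}
Take $n=2q$, $k=2$, $r=3$ and $L=4q+1$. Let $s$ have bonuses $(1+\frac1q,\,1)$, and let $t$ have bonuses $(1+\frac1{q+1},\,1)$. The following profile has $q+1\leq n$ voters:
\[
\begin{array}{|c|l|}
\hline
q\text{ voters of type 1} & AB\dots\\
\hline
1\text{ voter of type 2} & CBA\dots\\
\hline
\end{array}
\]
Neither $A$ nor $B$ is vetoed. Under $f_s$ both have bonus $q+1$, and $A$ wins. Under $f_t$ only $B$ reaches $q+1$, and $B$ wins. Hence $d(s,t)\leq q+1$.

Now let $P$ be any profile with $n$ voters. A candidate with $y$ appearances in the top two positions, $z$ of them in first place, has bonus $y+z/q$ under $s$ and $y+z/(q+1)$ under $t$. If $y<q$, both numbers lie in $[y,y+1)$. Therefore:
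\begin{quote}
$(*)$ If one of two candidates has fewer than $q$ appearances, both rules compare their bonuses in the same way: first by appearances, then by first places.
\end{quote}

We claim that every voter $v$ has the same options under both rules. Let $x\in U_v$, and count its appearances in $P_{-v}$ together with the extra first place. If the count is below $q$, then by $(*)$ $x$ has the same rivals under both rules. If the count is at least $q$, then by $(*)$ each rival, under either rule, has at least $q$ appearances in $P_{-v}$. There are $2(n-1)<4q$ appearances in all, so there are at most three rivals, and $x$ is an option under both rules. The claim follows from Lemma~\ref{lem:options}.

Case one: $f_s(P)=f_t(P)$. The winners and the options agree, so both rules are manipulable at $P$ or neither is.

Case two: $f_s(P)=a\neq b=f_t(P)$. Both candidates are unvetoed, and by $(*)$ both have at least $q$ appearances in $P$. By the count above, both are options of every voter under both rules. If all voters ranked one of them above the other, it would have a strictly larger bonus under both rules, which is impossible. So some voter prefers $b$ to $a$ and can manipulate $f_s$, and some voter prefers $a$ to $b$ and can manipulate $f_t$.
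\end{proof}

For the second construction let $k\geq2$, $r=(n-1)k$, $m>nr$ and $L=nk+1$. For $G\subseteq\{2,\dots,k\}$, let $g_G$ be the veto-bonus rule with
\[u_p=|\{j\in G\cup\{1\}: j\geq p\}|.\]
Thus the bonus falls by one from position $p$ to position $p+1$ if $p\in G\cup\{1\}$, and stays level otherwise.

A rival must have a positive bonus in $P_{-v}$, and at most $(n-1)k=r$ candidates do. So by Lemma~\ref{lem:options} the set of options of $v$ is exactly $U_v$, for every $G$.

\begin{lemma}\label{lem:subset}
If $G\subseteq H$, then $g_G\ps g_H$.
\end{lemma}
\begin{proof}
Suppose that $g_G$ is not manipulable at $P$, and let $a$ be its winner. Any other unvetoed candidate $x$ is an option of every voter, so every voter ranks $a$ above $x$. Each gap of $g_H$ is at least the corresponding gap of $g_G$, so the margin of $a$ over $x$ is at least as large under $g_H$. Hence $g_H$ also elects $a$. The options are the same as well, so $g_H$ is not manipulable at $P$.
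\end{proof}

\begin{lemma}\label{lem:notsubset}
If $G\not\subseteq H$, then $g_G\nps g_H$.
\end{lemma}
\begin{proof}
Pick $j\in G\setminus H$. Since $m>2k\geq2j$, there are enough candidates for the profile below:
\[
\begin{array}{|c|c|c|c|c|}
\hline
1\text{ voter of type 1} & C_1\dots C_{j-1} & BA & \dots & D_1\dots D_{j-1}\\
\hline
n-1\text{ voters of type 2} & D_1\dots D_{j-1} & BA & \dots & C_1\dots C_{j-1}\\
\hline
\end{array}
\]
As $j+1\leq m-r$, nobody vetoes $A$ or $B$. As $j-1\leq r$, every candidate that a voter prefers to $B$ is vetoed by another voter. So $B$ is the best option of every voter.

Under $g_G$ the $j$th gap is positive. Then $B$ has a larger bonus than any other unvetoed candidate and wins, and nobody can manipulate.

Under $g_H$ the $j$th gap is zero. Then $A$ ties with $B$ and wins, and any voter can manipulate in favour of $B$.
\end{proof}

\begin{theorem}\label{thm:universal}
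For all $n\geq2$, $\ell\geq1$ and $m>n(n-1)(\ell+1)$: every partial order on $\ell$ elements is isomorphic to a set of scoring rules ordered by $\ps$.
\end{theorem}
\begin{proof}
Take $k=\ell+1$, and let $\trianglerighteq$ be a partial order on $\{2,\dots,k\}$. Put $G(x)=\{y:y\trianglerighteq x\}$. Then $x\trianglerighteq x'$ if and only if $G(x)\subseteq G(x')$. By Lemmas~\ref{lem:subset} and~\ref{lem:notsubset}, this holds if and only if $g_{G(x)}\ps g_{G(x')}$.
\end{proof}

The profile in Lemma~\ref{lem:notsubset} separates the winners even with one voter of each type. So for every $n\geq2$ there are scoring rules with $d\leq2$ that are strictly ordered for $n$ voters. No function of $d$ alone can serve as the general threshold in Theorem~\ref{thm:main}.

\section{$k$-Approval against $k$-Borda}

Here $2\leq i,j\leq m-1$, with no assumption on which of $i$ and $j$ is larger. We show that $\alpha_i\xps\beta_j$ for every $n\geq2$ (Theorem~\ref{thm:cross}). Scores under $\beta_j$ are not normalised, so a first place is worth $j$ points.

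Under $\beta_j$, a ballot and its reverse together give no candidate more than $j$ points. Indeed, a candidate who scores on both ballots gets $2j-m+1\leq j$.

\begin{lemma}\label{lem:crossbig}
For $n\geq3$, all $m$: $\alpha_i\nps\beta_j$.
\end{lemma}
\begin{proof}
Case one: $n$ is odd, or $j\geq3$.
\[
\begin{array}{|c|l|}
\hline
\floor{n/2}+1\text{ voters of type 1} & BA\dots\\
\hline
\ceil{n/2}-2\text{ voters of type 2} & AB\dots\\
\hline
1\text{ voter of type 3} & A\dots B\\
\hline
\end{array}
\]
Under $\alpha_i$, $A$ wins with $n$ points. The only candidate ever preferred to $A$ is $B$, by the voters of type 1. After any deviation by such a voter, $A$ has at least $n-1$ points and $B$ at most $n-1$, so $A$ beats $B$.

Under $\beta_j$, let $e$ be the number of voters of type 1 minus the number of type 2. Then $e=2$ for odd $n$ and $e=3$ for even $n$, so $e\leq j$. The margin of $A$ over $B$ is $j-e\geq0$, and every voter ranks $A$ above all remaining candidates, so $A$ wins. Let a voter of type 1 cast the reverse of the ballot of type 3. These two ballots give $j$ points to $B$, and no more to anyone else. On the other ballots $B$ leads $A$ by $e-1>0$, and is ranked above all remaining candidates. So $B$ wins.

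Case two: $n=2q$ and $j=2$.
\[
\begin{array}{|c|l|}
\hline
q\text{ voters of type 1} & AB\dots C\\
\hline
q-2\text{ voters of type 2} & BA\dots C\\
\hline
1\text{ voter of type 3} & CB\dots A\\
\hline
1\text{ voter of type 4} & BC\dots A\\
\hline
\end{array}
\]
Under $\alpha_i$, $B$ has $n$ points and $A$ has fewer, so $B$ wins. Only $A$ and $C$ are ever preferred to $B$. Whenever a voter prefers one of them to $B$, two other voters rank it last. He can give it at most $n-2$ points, while $B$ keeps at least $n-1$.

Under $\beta_2$, the scores of $A,B,C$ are $3q-2$, $3q-1$ and $3$, and all other scores are zero. So $B$ wins. If a voter of type 1 swaps $B$ and $C$, the scores become $3q-2$, $3q-2$ and $4$. Since $q\geq2$, $A$ wins.
\end{proof}

\begin{lemma}\label{lem:crosstwo}
For $n=2$, all $m$: $\alpha_i\nps\beta_j$.
\end{lemma}
\begin{proof}
At least one of the following cases applies:
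\[
\begin{array}{|l|l|l|}
\hline
 & \text{Voter 1} & \text{Voter 2}\\
\hline
\text{Case one: }j>i & BA\dots & A\text{ first, }B\text{ in position }j\\
\hline
\text{Case two: }j\leq m-2 & BA\dots C & CA\dots B\\
\hline
\text{Case three: }i=j=m-1 & AB\dots C & BC\dots A\\
\hline
\end{array}
\]
Under $\alpha_i$, in the first two cases $A$ wins with two points. A candidate that one voter prefers to $A$ gets no point from the other voter, so it can at best tie with $A$, and it loses the tie. In the third case $B$ wins with two points. Only voter 1 could gain, by electing $A$. But $A$ can get at most one point, and since $2i>m$ some candidate always gets two.

Under $\beta_j$, voter 1 can manipulate in each case.

Case one: $A$ wins with $2j-1$ points, and $B$ has $j+1$. Voter 1 takes the reverse of the ballot of voter 2, and moves $B$ to the top. Then $B$ has $j+1$ points and everyone else at most $j$.

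Case two: $A$ wins with $2j-2\geq j$ points, and $B$ and $C$ have $j$. Voter 1 casts the reverse of the ballot of voter 2. This puts $A$ in position $m-1>j$, leaving it with $j-1$ points. Now $B$ has $j$ points and nobody has more, so $B$ wins.

Case three: $B$ wins with $2j-1$ points. Voter 1 casts the reverse of the ballot of voter 2. Now $A$ has $j$ points and nobody has more, so $A$ wins.
\end{proof}

\begin{theorem}\label{thm:cross}
For all $n\geq2$, $m\geq3$ and $2\leq i,j\leq m-1$: $\alpha_i\xps\beta_j$.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:crossbig} and~\ref{lem:crosstwo} give $\alpha_i\nps\beta_j$. Lemma~\ref{lem:plateau}, applied to the normalised vectors with $p=2$, gives $\beta_j\nps\alpha_i$.
\end{proof}

\begin{corollary}\label{cor:union}
For $n\geq3$, the $2m-3$ rules $\alpha_1,\dots,\alpha_{m-1},\beta_2,\dots,\beta_{m-1}$ are pairwise incomparable. For $n=2$, the only comparisons between two of them are $\beta_j\pss\beta_i$ for $1\leq i<j\leq m-2$.
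\end{corollary}
\begin{proof}
Plurality belongs to both families. So every pair not covered by Theorem~\ref{thm:cross} lies within one family, and is covered by the results of \citet{Teplova2022} stated in Section~2.
\end{proof}

\section{Conclusion}

For $m\geq3$ candidates and lexicographic tie-breaking, our results are as follows.
\begin{enumerate}
\item Two scoring rules that first disagree with $d$ voters are incomparable for all $n\geq d+2m+8$, and for all $n\geq d+14$ if both are convex.
\item In the general bound, the additive term must be linear in $m$.
\item For every $n\geq2$, every finite partial order occurs among scoring rules once $m$ is large enough.
\item For every $n\geq2$ and $2\leq i,j\leq m-1$, $\alpha_i\xps\beta_j$.
\end{enumerate}

The incomparability found by Teplova and Ianovski thus holds for every pair of distinct scoring rules once the electorate is large enough, while their two-voter hierarchy has counterparts for any number of voters. We have not classified the comparable pairs in the window $d\leq n<d+2m+8$, and the best coefficient of $m$ is only known to lie between $1/6$ and $2$. The strict hierarchies of Theorem~\ref{thm:universal} use a number of candidates quadratic in $n$, and we do not know how far this can be reduced.

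\end{document}
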